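# A quantum Schur transform in matrix multiplication time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many optimal measurements on copies of a quantum state begin by splitting $(\mathbb C^d)^{\otimes n}$ into irreducible representations of the unitary and symmetric groups. We show that, for inputs supported on Young diagrams with at most $r$ rows, this takes $\tilde O((n+r^2)r^{\kappa-2})$ gates and polylogarithmic depth. Here $\kappa$ is any constant above the matrix multiplication exponent $\omega$. One may take $r=d$ for arbitrary inputs. For tensor powers $\rho^{\otimes n}$ in any dimension, $\tilde O(n^{\kappa/2})$ gates suffice, hence $\tilde O(n^{1.19})$. The two irreducible factors are delivered in separate registers, as vectors in the Weyl and Specht modules rather than as tableau labels. We also show that the irreducible type in any representation of $\mathbb U(m)$ can be measured with $\tilde O(m^\kappa)$ gates and polylogarithmically many controlled rotations, and that $U^{\otimes n}$ can be applied with $\tilde O((n+d^2)d^{\kappa-2})$ gates for every $U\in\mathbb U(d)$.

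---

How much computation does a collective measurement require? Haah, Harrow, Ji, Wu and Yu [1] found nearly sample-optimal measurements for tomography by working in the Schur–Weyl decomposition, and asked how to implement them efficiently. The same decomposition underlies spectrum estimation [2], Keyl's tomography [3] and random purification [11]. Polynomial-size circuits for it have long been known. In high dimension, however, they are much larger than their input.

In this paper we bring the cost down to that of dense linear algebra. Up to logarithmic factors, decomposing $n$ qudits whose diagram has at most $r$ rows costs as much as $\lceil n/r^2\rceil$ products of $r\times r$ matrices, charged at $r^\kappa$ each. Table I summarizes the results.

Our starting point is a remark in [1]: raising the operators of the pretty good measurement (PGM) to higher and higher powers leads to Keyl's highest-weight measurement. We read this as a power method. One step of it turns out to need just one controlled rotation of the input and a few matrix computations. The plain iteration converges slowly, but shifts and a bisection over nested subgroups reduce the number of steps to a polylogarithm.

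| Task | Inputs | Our result | Previous result |
|---|---|---|---|
| Schur transform | all | $\tilde O((n+d^2)d^{\kappa-2})$ | $\tilde O(nd^4)$ [4, 5] |
| Schur transform | $\rho^{\otimes n}$, any $d$ | $\tilde O(n^{\kappa/2})$ | $\mathrm{poly}(n,\log d)$ [5] |
| Fourier transform over $\mathbb S_n$ | at most $4\sqrt n$ rows | $\tilde O(n^{\kappa/2})$ | $\tilde O(n^3)$ [6], improved in [7] |
| Applying $U^{\otimes n}$ | all | $\tilde O((n+d^2)d^{\kappa-2})$ | $\tilde O(d^2+nd)$ [14] |

**Table I.** Gate counts. The previous transforms accept all inputs and output tableau labels. Our encoding is given in Sec. I. The restriction in the third line excludes an exponentially small fraction of the dimension of the group algebra.

*Notation.* We fix a constant $\kappa>\omega$. It is known that $\omega<2.372$ [21], and a recent preprint gives $\omega\le 9/4$ [22]. The number $N$ bounds all dimensions, particle numbers and weights under discussion. The symbol $\tilde O$ hides a polynomial in $\log(N/\epsilon)$, whose degree may depend on $\kappa$. Subroutines are run with error $\delta=(\epsilon/N)^{C}$ for a sufficiently large constant $C$.

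## I. Costs and encodings

We count one- and two-qubit gates acting on arbitrary pairs of qubits. Classical arithmetic is included, and there is no quantum random access memory. The error of an isometry is measured in operator norm on the allowed inputs, with work qubits returned to $|0\rangle$. For channels and measurements we use trace distance.

Write the Schur–Weyl decomposition as
$$(\mathbb C^d)^{\otimes n}=\bigoplus_{\lambda\vdash n}\mathcal Q_\lambda\otimes\mathcal P_\lambda .$$
Let $\xi_\lambda$ be the tensor product, over the columns of $\lambda$, of the normalized Slater determinants $|1\rangle\wedge\dots\wedge|h\rangle$, where $h$ is the height of the column. This is a highest weight vector of weight $\lambda$, so it factors as $\xi_\lambda=v_\lambda\otimes p_\lambda$. By the *Schur transform* we mean the isometry
$$\mathcal S:\ v\otimes p\ \longmapsto\ |\lambda\rangle\otimes(v\otimes p_\lambda)\otimes(v_\lambda\otimes p),\qquad v\in\mathcal Q_\lambda,\ p\in\mathcal P_\lambda. \tag{1}$$

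Each of the last two registers has $n$ qudits. The first holds $v$ in the Weyl module, which is the span of the vectors $U^{\otimes n}\xi_\lambda$. The second holds $p$ in the Specht module, which is the span of the permutations of $\xi_\lambda$. Thus one can read $\lambda$, and then act on, discard or replace either factor.

For a representation $\pi$ of $\mathbb U(m)$, a *controlled-$\pi$ gate* is the map $|U\rangle|\psi\rangle\mapsto|U\rangle\,\pi(U)|\psi\rangle$. The control register holds a nearly unitary matrix with $\tilde O(1)$-bit entries, which stands for the closest unitary. Rounding is harmless because $\pi$ is $O(N^2)$-Lipschitz.

## II. Previous results

Bacon, Chuang and Harrow [4] constructed the Schur transform by adding one qudit at a time. Krovi and Burchardt et al. [5] obtained circuits with logarithmic dependence on $d$. Beals's Fourier transform over $\mathbb S_n$ has $\tilde O(n^3)$ gates [6]. Ref. [7] accelerates it by amplifying an amplitude of about $j^{-1/2}$ at level $j$ of the subgroup tower, which still takes at least of order $n^{3/2}$ steps. For qubits, a nearly linear Schur transform is given in [8]. Circuits for symmetric representations of the unitary group appear in [9], and Fourier transforms over unitary groups in [10].

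Pelecanos, Spilecki, Tang and Wright [12] obtained sample-optimal tomography in polynomial time from the random purification channel of [11]. That channel is implemented with Schur transforms.

Kretschmer [13] showed that many parallel copies of a unitary can cost about as much as one. Sun [14] reached an amortized cost of $\tilde O(d)$ per copy. Another benchmark is Rosenthal's $\tilde O(\sqrt d)$ bound for a single copy, given an oracle describing the unitary [15]. Our amortized cost is $\tilde O(d^{0.372})$ once $n\ge d^2$.

Several of our ingredients have classical sources. The equivalence of representations behind Lemma 1 belongs to harmonic analysis on the cone of positive matrices [18]. Section V is modeled on spectral divide-and-conquer, and uses the standard triangular reduction of products of Gaussian matrices [19]. Convergence of repeated isotropic measurements to spin coherent states was studied in [20]. Implementing symmetric representations with discretized oscillators is the approach of [9].

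### A. Two subroutines

**Symmetrization** (Liu, Childs and Gottesman [16, Results 2 and 3]). A state of $b$ bosons in $D$ modes can be converted coherently between its sorted-list, occupation-number and first-quantized forms. The circuits have polylogarithmic depth and $\tilde O(b)$ ancillas. They therefore have $\tilde O(b+D)$ gates, or $\tilde O(b)$ if occupation numbers are not involved.

**Hermite transform** (Jain, Iyer, Somma, Bao and Jordan [17, Theorem 2]). There is a circuit of size $\mathrm{polylog}(E/\delta)$ that, with error $\delta$, maps each $|j\rangle$, $j<E$, coherently to the $j$th Hermite function. The function is sampled on $M$ points with spacing $\sqrt{2\pi/M}$, where $E\le M\le\mathrm{poly}(E/\delta)$.

## III. Review of representation theory

We recall standard facts; see [23]. The irreducible representations $(\mathbf q_\mu,\mathcal Q^m_\mu)$ of $\mathbb U(m)$ are labeled by integers $\mu_1\ge\dots\ge\mu_m$. Tensoring with $\det^t$ adds $t$ to every $\mu_i$. If $\mu_m\ge0$, then $\mathbf q_\mu$ extends to a polynomial on all $m\times m$ matrices, and its trace is the Schur polynomial $s_\mu$. The entries of these polynomial representations form a basis for the polynomials in an $m\times m$ matrix. We have
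$$\det(1-X)^{-m}=\sum_\mu \dim\mathcal Q^m_\mu\; s_\mu(X),\qquad e^{\operatorname{tr}X}=\sum_\mu\frac{\dim\mathcal P_\mu}{|\mu|!}\,s_\mu(X). \tag{2}$$

A highest weight vector $\xi$ satisfies
$$\mathbf q_\mu(T)\xi=\prod_iT_{ii}^{\mu_i}\,\xi\qquad\text{for upper triangular }T. \tag{3}$$
Every entry of every weight of $\mathcal Q_\mu^m$ lies in $[\mu_m,\mu_1]$. Let $H_c$ be the observable that sums the first $c$ entries of the weight. Its largest eigenvalue on $\mathcal Q^m_\mu$ is $\mu_1+\dots+\mu_c$. Under $\mathbb U(c)\times\mathbb U(m-c)$, the corresponding eigenspace is
$$\mathcal Q^{c}_{(\mu_1,\dots,\mu_c)}\otimes\mathcal Q^{m-c}_{(\mu_{c+1},\dots,\mu_m)}. \tag{4}$$
By Schur's lemma, a Haar random rotation turns any state on an invariant subspace into a mixture of vectors $\pi(V)\xi$, with $\xi$ a highest weight vector in that subspace.

Howe duality states that
$$\mathrm{Sym}^b(\mathbb C^d\otimes\mathbb C^m)=\bigoplus_{\mu\vdash b}\mathcal Q^d_\mu\otimes\mathcal Q^m_\mu. \tag{5}$$
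The subgroup $\mathbb S_{\lambda_1}\times\mathbb S_{\lambda_2}\times\cdots$ fixes exactly one direction in $\mathcal P_\lambda$. Finally, for $i\notin J$, the Jucys–Murphy element $\sum_{j\in J}(i\,j)$ is at least $1-r$ on $\mathcal P_\lambda$ when $\lambda$ has at most $r$ rows.

## IV. The pretty good measurement from one rotation

A *Gaussian matrix* has independent standard complex Gaussian entries. For such an $m\times m$ matrix $Z$, the operator $\mathbb E\,\mathbf q_\mu(Z)^\dagger\mathbf q_\mu(Z)$ is a scalar $c_\mu>0$. On a polynomial representation, let $K(Z)$ act as $c_\mu^{-1/2}\mathbf q_\mu(Z)$ on each copy of $\mathcal Q_\mu^m$. These are the Kraus operators of an instrument, relative to the Gaussian measure. If only $Z^\dagger Z/\operatorname{tr}Z^\dagger Z$ is recorded, this is the PGM of [1] for the Hilbert–Schmidt ensemble. We will need its post-measurement state.

**Lemma 1.** *Let $\pi$ be a polynomial representation of $\mathbb U(m)$ with degrees at most $N$. The instrument with Kraus operators $K(Z_2)K(Z_1)$ can be implemented to error $\delta$, with outcomes reported to any $\tilde O(1)$ number of bits, using one controlled-$\pi$ gate and $\tilde O(m^\kappa)$ other gates in depth $\tilde O(1)$.*

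*Proof.* We work here with wavefunctions of matrix variables. The appendices turn the operations into circuits.

*Three descriptions of one space.* Let $\Omega$ be the cone of positive definite matrices. For $f\in L^2(\Omega)$, Hermitian $P$, and $W,\alpha,\beta\in\mathbb C^{m\times m}$, put
$$\hat f(P)=\int_\Omega f(Y)e^{i\operatorname{tr}PY}\,\mathrm dY,\qquad F(W)=f(WW^\dagger),$$
$$\mathcal BF(\alpha,\beta)=\int F(W)\,e^{\operatorname{tr}(-W^\dagger W+\sqrt2\,\alpha^\dagger W+\sqrt2\,W^\dagger\beta-\alpha^\dagger\beta)}\,\mathrm dW .$$

Each map is a constant multiple of an isometry, where $(\alpha,\beta)$ carries the Gaussian measure. For the first this is Plancherel's theorem. For the second, $W\mapsto WW^\dagger$ sends Lebesgue measure to a multiple of Lebesgue measure on $\Omega$.

For the third, completing the square shows that $\mathcal BF\,e^{-(\|\alpha\|_2^2+\|\beta\|_2^2)/2}$ is, up to a phase, the Fourier transform of $F(W)e^{-\|W-(\alpha+\beta)/\sqrt2\|_2^2}$ at a frequency proportional to $\beta-\alpha$. This is the amplitude of heterodyne detection: add $W$ to a Gaussian ancilla, Fourier transform $W$, and measure both registers.

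For $\|Z\|<1$, let $G=(1+Z)^{-1}(1-Z)$ and $f_Z(Y)=\det(1+Z)^{-m}e^{-\operatorname{tr}GY}$. Let
$$U(P)=(1+iP)(1-iP)^{-1}$$
be the Cayley transform. We have $\int_\Omega e^{-\operatorname{tr}GY}\mathrm dY\propto\det G^{-m}$ whenever $G+G^\dagger>0$, and
$$(1+Z)(G-iP)=(1-ZU(P))(1-iP),\qquad 1+G=2(1+Z)^{-1}.$$
Hence, with constants independent of $Z$,
$$\hat f_Z(P)\propto\det(1-iP)^{-m}\det(1-ZU(P))^{-m},\qquad \mathcal BF_Z(\alpha,\beta)\propto e^{\operatorname{tr}Z\beta\alpha^\dagger}.$$

The map $Z\mapsto f_Z$ is holomorphic. Expand it as $\sum_\mu\dim\mathcal Q^m_\mu\operatorname{tr}[\mathbf q_\mu(Z)f_\mu]$ with matrix-valued $f_\mu$, and compare coefficients using Eq. (2). This gives
$$\hat f_\mu(P)=\hat f_0(P)\,\mathbf q_\mu(U(P)),\qquad \mathcal BF_\mu(\alpha,\beta)=\mathcal BF_0\cdot c_\mu^{-1}\mathbf q_\mu(\beta\alpha^\dagger). \tag{6}$$
Here $\mathcal BF_0$ is constant, and the positive scalar in the second formula must be $c_\mu^{-1}$ because the maps preserve norms. Also, $F_\mu$ is $e^{-\|W\|_2^2}$ times a polynomial of degree at most $2|\mu|$.

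*Passing between $F$ and $f$.* Adjoin a Hermitian matrix register $S$. Its wavefunction $\eta$ is invariant under conjugation and supported very near the identity. Write $|W|=(WW^\dagger)^{1/2}$. Let $\Theta$ be the unitary change of variables
$$S\mapsto Y=|W|\,S\,|W|,\qquad\text{followed by}\qquad W\mapsto X=Y^{-1/2}W .$$
Each step is a positive definite linear map on one register, controlled by the other. The two Jacobian factors multiply to $|\det X|^{-m}$, and $S$ has the same spectrum as $(XX^\dagger)^{-1}$. Therefore
$$\Theta:\ f(|W|S|W|)\,\eta(S)\ \longmapsto\ f(Y)\,\tilde\eta(X),$$
where $\tilde\eta(X)=\eta((XX^\dagger)^{-1})|\det X|^{-m}$ does not depend on $f$.

If $W=|W|V$, then $f(|W|S|W|)=F(WV^\dagger S^{1/2}V)$. By invariance of $\eta$, the squared distance between the left side and $F(W)\eta(S)$ is
$$\int|\eta(S)|^2\,\|F(\,\cdot\,S^{1/2})-F\|^2\,\mathrm dS .$$
Dilations are generated by operators quadratic in position and momentum. For normalized $F=F_\mu v$, the norm in the integrand is thus at most $N^{O(1)}\|S-1\|$. Choosing the width of $\eta$ to be $\delta/N^{O(1)}$ makes $\Theta(F\otimes\eta)$ equal to $f\otimes\tilde\eta$ up to error $\delta$.

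*The circuit.* Let $v$ be the input, and perform the following steps.

1. Prepare $F_0(W)\eta(S)$, apply $\Theta$, and Fourier transform $Y$. The $P$ register now holds $\hat f_0$.
2. Apply $\pi(U(P))$. By Eq. (6), on a component of type $\mu$ the state becomes $\hat f_\mu(P)v$.
3. Undo the Fourier transform and $\Theta$, obtaining $F_\mu(W)v$.
4. Heterodyne $W$.

By Eq. (6) again, the Kraus operator is $K(\beta)K(\alpha^\dagger)$, up to a phase depending only on the outcome. ∎

## V. Reaching the highest weight

**Theorem 2.** *Let $\pi$ be a finite-dimensional unitary representation of $\mathbb U(m)$ whose weights have entries in $[-N,N]$. There is a circuit of depth $\tilde O(1)$, with $\tilde O(1)$ controlled-$\pi$ gates and $\tilde O(m^\kappa)$ other gates, that does the following. On any input of type $\lambda$, with probability at least $1-\epsilon$, it outputs $\lambda$ and leaves a highest weight vector. Only the controlled-$\pi$ gates touch the input.*

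The last property means that multiplicity spaces are undisturbed. Running the circuit coherently, copying $\lambda$, and running it backwards implements the projective measurement of $\lambda$ to error $O(\sqrt\epsilon)$.

The theorem follows from two lemmas. We write $\mathbb C^a$ for the span of the first $a$ basis vectors.

### A. A spectral filter

**Lemma 3.** *Let $A$ and $\Delta\ge20$ be given integers of size $O(N)$, and let $\theta\in\{\frac14,\frac12\}$. Within the resources of Theorem 2, there is an instrument with an integer outcome $w$ and the following property. Let $\xi$ be a highest weight vector whose weight satisfies $A\le\mu_i-i\le A+\Delta$ for all $i$. Set*
$$a=\#\{i:\mu_i-i\ge A+(\theta+0.1)\Delta\},\qquad b=\#\{i:\mu_i-i>A+(\theta-0.1)\Delta\}.$$
*For every $V\in\mathbb U(m)$, the result on input $\pi(V)\xi$ is, up to error $\delta$, a mixture of pairs $(w,\pi(R)\xi)$ with $R\in\mathbb U(m)$ and*
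$$R\,\mathbb C^a\subseteq\mathbb C^w\subseteq R\,\mathbb C^b. \tag{7}$$

*Proof.* Tensor $\pi$ with $\det^{-A-m}$. This makes the representation generated by $\xi$ polynomial, of degree $N^{O(1)}$. Put $l_i=\mu_i-i-A+1$ and $\tau=\theta\Delta$. The $l_i$ are strictly decreasing positive integers. Whenever the indices exist,
$$l_{b+1}\le0.9\,\tau,\qquad \tau\le0.9\,(l_a-1). \tag{8}$$

Use Lemma 1 to apply $K$ an even number $k=O(\log(N/\delta))$ of times, and compute $g=Z_k\cdots Z_1$. Choose $u\in[1,2]$ uniformly. Let $\mathcal W$ be the span of the eigenvectors of $gg^\dagger$ with eigenvalue above $u\tau^k$. Output $w=\dim\mathcal W$, and apply a rotation that takes $\mathcal W$ to $\mathbb C^w$. Appendix B shows how to compute it.

For the analysis, set $V_0=V$ and take QR decompositions $Z_jV_{j-1}=V_jT_j$, with positive diagonals. Under the Gaussian law the $T_j$ are independent and have independent entries. The entries above the diagonal are standard complex Gaussians, and $(T_j)_{ii}^2\sim\mathrm{Gamma}(m-i+1)$.

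By Eq. (3), the Born rule reweights this law by a constant times $\prod_{i,j}(T_j)_{ii}^{2(\mu_i-A-m)}$. All entries therefore remain independent, and the only change is that
$$(T_j)_{ii}^2\sim\mathrm{Gamma}(l_i).$$
The state after the $k$ measurements is $\pi(V_k)\xi$, and $gV=V_kT$ with $T=T_k\cdots T_1$.

Let a prime denote the leading $a\times a$ block, and a double prime the trailing block with indices above $b$. Both operations respect products of triangular matrices. The matrix $\mathbb E\,T_j''^\dagger T_j''$ is diagonal, with entries $l_i+(i-b-1)\le l_{b+1}$.

The matrix $\mathbb E\,(T_j')^{-1}(T_j')^{-\dagger}$ is diagonal too, by invariance under conjugation by diagonal unitaries. Call its entries $e_i$. Back substitution gives
$$e_i=\frac{1+\sum_{i<i'\le a}e_{i'}}{l_i-1}.$$
Since $l_i\ge l_a+a-i$, downward induction yields $e_i\le1/(l_a-1)$. Consequently,
$$\mathbb E\|T''\|_2^2\le m\,l_{b+1}^k,\qquad\mathbb E\|(T')^{-1}\|_2^2\le m\,(l_a-1)^{-k}. \tag{9}$$

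A unit vector of $\mathcal W$ equals $gx$ with $\|x\|\le\tau^{-k/2}$. Its distance from $V_k\mathbb C^b$ is thus at most $\tau^{-k/2}\|T''\|$. A unit vector of $V_k\mathbb C^a$ equals $gx$ with $\|x\|\le\|(T')^{-1}\|$. Its distance from $\mathcal W$ is thus at most $\sqrt2\,\tau^{k/2}\|(T')^{-1}\|$.

By Eqs. (8) and (9) and Markov's inequality, both distances are at most $\delta'=\delta/N^{O(1)}$, except with probability $\delta/4$. Replacing $g$ by a $\delta'$-approximation changes these bounds by $O(\delta')$, so $O(k\log(N/\delta))$ bits per outcome entry suffice.

Project $\mathcal W$ into $V_k\mathbb C^b$, and then rotate slightly within that space so that the result contains $V_k\mathbb C^a$. This moves $\mathcal W$ by $O(\delta')$. Equivalently, a unitary $V'$ within $O(\delta')$ of $V_k$ satisfies $V'\mathbb C^a\subseteq\mathcal W\subseteq V'\mathbb C^b$. Since $\pi$ is $O(N^2)$-Lipschitz, Eq. (7) follows. ∎

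### B. An exact cut

The filter separates only those rows whose distance is comparable to $\Delta$. To separate two adjacent rows, we apply it to smaller and smaller subgroups around them.

**Lemma 4.** *Let $\pi$ be as in Theorem 2, with a single unknown type $\lambda$, and let $1\le c<m$. Within the resources of Theorem 2, any input can be brought into the eigenspace $H_c=\lambda_1+\dots+\lambda_c$, with failure probability $\tilde O(\delta)$.*

*Proof.* Write $h=\lambda_1+\dots+\lambda_c$. Let $I=\{x+1,\dots,y\}$ with $x\le c\le y$, and let $\mathbb U(I)$ be the subgroup acting on these coordinates. An *$I$-sector* is the intersection of an eigenspace $H_x=s$ with a $\mathbb U(I)$-isotypic component, whose type we index as $(\mu_{x+1},\dots,\mu_y)$.

The projectors onto sectors commute with $\mathbb U(I)$ and $H_c$. The largest value of $H_c$ on a sector is $s+\mu_{x+1}+\dots+\mu_c\le h$, and all its $\mathbb U(I)$-highest weight vectors attain that value. Call the sector *tight* if this value is $h$. Any vector with $H_c=h$ is supported on tight sectors.

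We maintain $I$, $A$ and $\Delta$ such that the state is supported on tight $I$-sectors with
$$A\le\mu_i-i\le A+\Delta\qquad(i\in I). \tag{10}$$
Initially $I=\{1,\dots,m\}$, $A=-N-m$ and $\Delta=2N+m$. If ever $x=c$ or $y=c$, then $H_c$ is constant on each sector and we are done.

Suppose $\Delta\ge20$. Apply a Haar random element of $\mathbb U(I)$. It then suffices to consider a state $\pi(V)\xi$, where $\xi$ is a highest weight vector of $\mathbb U(I)$ obeying Eq. (10) and $H_c\xi=h\xi$. Run Lemma 3 for $\mathbb U(I)$ with $\theta=\frac12$, replacing $A$ by $A+x$ to account for the indexing. Its outcome satisfies $a\le w\le b$. There are two cases.

*Case 1: $w\ge c-x$.* Then $\mu_c-c>A+0.4\Delta$. Run the filter again with $\theta=\frac14$, and let $a,b,w,R$ now refer to this second run. We have $a\ge c-x$. Replace $I$ by $I'=\{x+1,\dots,x+w\}$.

We first check tightness. Since $R\mathbb C^a\subseteq\mathbb C^w$, we can write $R=R_1R_2$, where $R_1\in\mathbb U(I')$ and $R_2$ fixes the first $a$ basis vectors of $I$. Then $\pi(R_2)$ commutes with $H_c$, so $\pi(R_2)\xi$ is supported on tight $I'$-sectors. The same holds for $\pi(R)\xi$.

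Next let $\mu'$ be a $\mathbb U(I')$-type occurring in $\pi(R)\xi$. Certainly $\mu'_{x+1}\le\mu_{x+1}$. Under the unitary group of the subspace $R\mathbb C^b$, the vector $\pi(R)\xi$ generates an irreducible representation of type $(\mu_{x+1},\dots,\mu_{x+b})$. That group contains $\mathbb U(I')$, so $\mu'_{x+w}\ge\mu_{x+b}$. As $w\le b$,
$$\mu'_{x+w}-(x+w)\ge\mu_{x+b}-(x+b)>A+0.15\Delta .$$
Since $\mu'_i-i$ is decreasing, Eq. (10) holds for $I'$ after raising $A$ and lowering $\Delta$ by $\lceil0.15\Delta\rceil$.

*Case 2: $w<c-x$.* Then $\mu_{c+1}-(c+1)<\mu_c-c<A+0.6\Delta$. Pass to the representation $U\mapsto\pi(J\bar UJ)$, where $J$ reverses the $m$ coordinates. This reverses and negates weights. It preserves highest weight vectors and sectors, moves the cut to $m-c$, and changes the observable being maximized by a constant. It also reflects the range in Eq. (10). The last row before the new cut is therefore more than $0.4\Delta$ above the new lower end, and we proceed as in Case 1.

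After $O(\log N)$ rounds we have $\Delta<20$. The integers $\mu_i-i$ are distinct, so $|I|\le20$, and all irreducible representations allowed by Eq. (10) have bounded dimension.

Now apply a Haar random element of $\mathbb U(I)$ and measure $H_c$ by ordinary phase estimation. This preserves sectors and gives the outcome $h$ with probability bounded below by a constant. Repeat $O(\log(1/\delta))$ times to learn $h$ as the largest outcome. Then repeat until $h$ appears again, for at most the same number of trials. ∎

*Proof of Theorem 2.* Apply Lemma 4 with $c=\lfloor m/2\rfloor$. By Eq. (4), the state now has a single type for each of $\mathbb U(c)$ and $\mathbb U(m-c)$. Recurse on both. After $\lceil\log_2m\rceil$ levels the state has weight $\lambda$, which we read by phase estimation on the diagonal matrices.

The procedures on one level follow a fixed schedule, applying the identity when idle and masking the coordinates outside their current intervals. Their simultaneous rotations combine into one block diagonal matrix, and hence into one controlled-$\pi$ gate. The other gates number $\sum_j2^j\,\tilde O((m/2^j)^\kappa)=\tilde O(m^\kappa)$. The failure probabilities of the $m-1$ cuts add. ∎

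## VI. Bound on the number of rows

We will apply Theorem 2 with $m$ comparable to the number of rows in the diagram of a subset of the qudits. A random subset has few rows.

**Lemma 5.** *(a) For a mixture of product states of $n$ qudits, the diagram has at least $s$ rows with probability at most $(e^2n/s^2)^s$.*

*(b) Suppose a permutation-invariant state of $n$ qudits is supported on diagrams with at most $r$ rows, and let $s\le n/2$. The diagram of any $b$ of the qudits has at least $s$ rows with probability at most*
$$\left(\frac{e^2b}{s^2}\Big(1+\frac{2sr}{n}\Big)\right)^s.$$

*Proof.* For an $s$-element subset $J$ of $b$ qudits, let $\Lambda_J$ be its antisymmetrizer. The sum $\sum_J\Lambda_J$ acts on $\mathcal P_\mu$ as a scalar. If $\mu$ has at least $s$ rows, the ranges of the $\Lambda_J$ are nonzero, so they span $\mathcal P_\mu$. Taking traces shows that the scalar is at least 1. The probability in question is therefore at most $\sum_J\langle\Lambda_J\rangle$.

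For a pure product state, $s!\langle\Lambda_J\rangle$ is the Gram determinant of unit vectors, which is at most 1. Part (a) follows from $\binom bs/s!\le(e^2b/s^2)^s$ with $b=n$.

For (b), let $\Lambda_j$ antisymmetrize the first $j$ qudits. Then $(j+1)\Lambda_{j+1}=\Lambda_j\big(1-\sum_{i\le j}(i\ \,j{+}1)\big)\Lambda_j$. By permutation invariance we may average $j+1$ over all positions above $j$. The Jucys–Murphy bound gives
$$(j+1)\langle\Lambda_{j+1}\rangle=\langle\Lambda_j\rangle-\frac1{n-j}\sum_{i\le j}\Big\langle\Lambda_j\sum_{t>j}(i\,t)\,\Lambda_j\Big\rangle\le\Big(1+\frac{jr}{n-j}\Big)\langle\Lambda_j\rangle .$$
Hence $\langle\Lambda_s\rangle\le(1+2sr/n)^s/s!$. ∎

## VII. The Schur transform

**Theorem 6.** *On inputs supported on diagrams with at most $r$ rows, the isometry $\mathcal S$ of Eq. (1) can be implemented to error $\epsilon$ with $\tilde O((n+r^2)r^{\kappa-2})$ gates in depth $\tilde O(1)$.*

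**Theorem 7.** *The gate $|U\rangle|\psi\rangle\mapsto|U\rangle\,U^{\otimes n}|\psi\rangle$, for $U\in\mathbb U(d)$ and arbitrary $\psi\in(\mathbb C^d)^{\otimes n}$, can be implemented to error $\epsilon$ with $\tilde O((n+d^2)d^{\kappa-2})$ gates in depth $\tilde O(1)$.*

The two constructions are intertwined. Rotations let us collect the qudits into a few symmetric clusters. On such clusters, a rotation is a matrix product.

### A. Gathering qudits into clusters

Let $k=(k_1,\dots,k_m)$ be a list of nonnegative integers with sum $b$. A state of $b$ qudits is *clustered according to $k$* if it lies in $\bigotimes_i\mathrm{Sym}^{k_i}(\mathbb C^d)$. Define an isometry
$$\iota_k\psi\ \propto\ \sum_wP_w\psi\otimes|w\rangle .$$
Here $w$ ranges over the words with $k_i$ letters equal to $i$, and $P_w$ moves cluster $i$, in order, to the positions of those letters. We call the letters *labels*. The map $\iota_k$ identifies clustered states with the subspace of $\mathrm{Sym}^b(\mathbb C^d\otimes\mathbb C^m)$ of $\mathbb U(m)$-weight $k$.

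Controlled on $k$, this map costs $\tilde O(b+m)$ gates. Prepare $\sum_w|w\rangle$ by symmetrization, compute the switch settings of a sorting network from $w$, route the qudits, and uncompute the settings.

Assume $r\le n$, as we may. For a large constant $C$, set
$$s(b)=\big\lceil C(\sqrt b+br/n+\log(1/\delta))\big\rceil,\qquad\ell(b)=\min\{r,2s(b)\}.$$
The *gathering procedure* permutes the $n$ qudits at random and places them at the leaves of a balanced binary tree. Each leaf has the list $(1)$. Working upwards, it does the following at a node with $b$ qudits.

1. Concatenate the children's lists, pad with zeros to length $m=2\ell(b)$, and apply $\iota$.
2. Run Theorem 2, with error $\delta$, for the action of $\mathbb U(m)$ on the labels.
3. Count the labels to obtain a new list $k$, and apply $\iota_k^{-1}$.
4. Truncate $k$ to length $\ell(b)$, declaring failure if this removes a nonzero entry.

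**Lemma 8.** *Suppose the label rotations are exact. On any input of type $\lambda$ with at most $r$ rows, except with probability $O(n\delta)$, the final list is $\lambda$ and the state is clustered according to it. Moreover,*
$$\sum_{\rm nodes}(b+m^2)=\tilde O(n+r^2). \tag{11}$$

*Proof.* By Eq. (5) and Theorem 2, except with probability $\delta$, the new list at a node is the $\mathbb U(d)$-type of its qudits. All operations below that node act on its qudits only by permuting them among themselves, so they commute with this type. Its distribution is therefore that of the randomly permuted input.

This type never has more than $r$ rows. If $\ell(b)<r$, then $s(b)\le n/2$, and Lemma 5(b) bounds the probability of exceeding $\ell(b)$ rows by $2^{-s(b)}\le\delta$. A union bound proves the first claim.

Finally, $m^2=\tilde O(b+b^2r^2/n^2)$. On each level $\sum b\le n$ and $\sum b^2\le n^2$, which proves Eq. (11). ∎

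Let $\mathcal G$ be the procedure run coherently, with all randomness and outcomes kept in a *record* register. With exact label rotations, $\mathcal G$ commutes with $U^{\otimes n}$, because it only permutes the qudits. Approximate rotations can be substituted one at a time, and their errors add.

### B. Rotating many copies

**Lemma 9.** *On $\mathrm{Sym}^b(\mathbb C^d\otimes\mathbb C^m)$, the controlled gate $(U\otimes1)^{\otimes b}$ can be implemented to error $\delta$ with $\tilde O(b+d^\kappa\lceil m/d\rceil)$ gates in depth $\tilde O(1)$.*

*Proof.* Append a qubit in the state $(|0\rangle-i|1\rangle)/\sqrt2$ to every particle. The real orthogonal matrix
$$O=\operatorname{Re}U\otimes1+\operatorname{Im}U\otimes\begin{pmatrix}0&-1\\1&0\end{pmatrix}$$
acts as $U$ on such particles and leaves the appended qubits unchanged.

Pass to occupation numbers, and apply the Hermite transform to each of the $2dm$ modes. The state becomes a wavefunction of $X\in\mathbb R^{2d\times m}$, and the required gate is the change of variables $X\mapsto OX$. Adjoin a register $X'$ in the oscillator vacuum and perform
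$$X'\leftarrow X'+OX,\qquad X\leftarrow X-O^TX',\qquad X'\leftarrow X'+OX. \tag{12}$$
These shears send $(X,X')$ to $(-O^TX',OX)$. The vacuum is invariant under orthogonal maps, so swapping the registers gives the desired state and restores the ancilla. Now undo the encodings.

Each shear uses $O(\lceil m/d\rceil)$ products of $d\times d$ matrices. Its discretization is covered by Appendix A. ∎

*Proof of Theorem 7.* Choose $\omega<\kappa_0<\kappa$, and use the preceding results with exponent $\kappa_0$. Let $d_*$ be the target dimension and $B=\lceil d_*^{\,\kappa-\kappa_0}\rceil$. We prove by induction on $j\le\lceil1/(\kappa-\kappa_0)\rceil$ that, for $d\le\min\{B^j,d_*\}$ and every $n$, the cost is
$$\tilde O\big(B\,(n+d^2)\,d^{\kappa_0-2}\big). \tag{13}$$
For $j=0$ the gate is a phase.

For the induction step, apply $\mathcal G$ with $r=\min\{n,d\}$, which is valid for every input. Up to a small error, the qudits now form at most $d$ clusters. Apply $\iota$, rotate by Lemma 9 at cost $\tilde O(n+d^{\kappa_0})$, and undo $\iota$ and $\mathcal G$. Since $\mathcal G$ commutes with $U^{\otimes n}$, this is the required gate, and the record is erased.

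It remains to implement the label rotations inside $\mathcal G$. At a node with $m\le d/B$, apply the induction hypothesis to the $b$ label registers. At a node with $m>d/B$, apply Lemma 9 with the two tensor factors exchanged, at cost $\tilde O(b+Bm^{\kappa_0})$.

In both cases the node costs $\tilde O(B(b+m^2)m^{\kappa_0-2})$, including the other gates of Theorem 2. Since $m\le2d$, Eq. (11) gives Eq. (13).

The induction has a constant number of levels. The polylogarithmic factors in size and depth, and the polynomial losses in accuracy, are therefore compounded only a constant number of times. Taking $d=d_*$ proves the theorem. ∎

### C. Separating the two factors

*Proof of Theorem 6.* Implement every label rotation in $\mathcal G$ by Theorem 7. Since $m\le2r$, Eq. (11) bounds the cost by $\tilde O((n+r^2)r^{\kappa-2})$. The original qudits are only routed, so the dependence on $d$ is logarithmic.

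Let $p'_\lambda\in\mathcal P_\lambda$ be a unit vector fixed by $\prod_i\mathbb S_{\lambda_i}$. The ideal $\mathcal G$ acts as the identity on $\mathcal Q_\lambda$. By Lemma 8 and the uniqueness of $p'_\lambda$, it is within $O(\sqrt{n\delta})$ of a map
$$v\otimes p\ \longmapsto\ (v\otimes p'_\lambda)\otimes g_\lambda(p). \tag{14}$$
Here $g_\lambda$ maps $\mathcal P_\lambda$ linearly into records whose final list is $\lambda$. Errors belonging to different $\lambda$ are orthogonal.

Apply $\mathcal G$ and copy $\lambda$ from the record. Prepare $\xi_\lambda=v_\lambda\otimes p_\lambda$ on $n$ fresh qudits, and apply $\mathcal G$ to them too. Swapping the two records gives
$$|\lambda\rangle\otimes\big[(v\otimes p'_\lambda)\otimes g_\lambda(p_\lambda)\big]\otimes\big[(v_\lambda\otimes p'_\lambda)\otimes g_\lambda(p)\big].$$
By Eq. (14), undoing $\mathcal G$ on both registers erases the records and yields Eq. (1).

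To prepare $\xi_\lambda$, symmetrize the list of the $n$ boxes of $\lambda$. Regard the row of a box as its qudit value and the column as its label. Apply $\iota_{\lambda'}^{-1}$, where $\lambda'$ lists the column heights. Each column now holds the uniform superposition of the orderings of its rows. Multiply by the product of their signs, which is the parity of the swaps made by a sorting network. This takes $\tilde O(n)$ gates and leaves no garbage. ∎

### D. Consequences

**Corollary 10.** *Each of the following can be performed to error $\epsilon$ in depth $\tilde O(1)$.*

*(a) The transform $\mathcal S$, and hence the Keyl–Werner measurement of $\lambda$, on any mixture of product states, with $\tilde O(n^{\kappa/2})$ gates.*

*(b) The Fourier transform over $\mathbb S_n$, in the encoding (1), on diagrams with at most $4\sqrt n$ rows, with $\tilde O(n^{\kappa/2})$ gates. The other diagrams account for at most a fraction $2^{-4\sqrt n}$ of the dimension.*

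*(c) The map from $\rho^{\otimes n}$, for $\rho$ of rank at most $r$, to $n$ copies of a uniformly random purification in $\mathbb C^d\otimes\mathbb C^r$, with $\tilde O((n+r^2)r^{\kappa-2})$ gates.*

*(d) Keyl's measurement on $n$ qudits, with $\tilde O((n+d^2)d^{\kappa-2})$ gates.*

*Proof.* For (a), Lemma 5(a) lets us take $r=O(\sqrt n+\log(1/\epsilon))$.

For (b), identify the group algebra with the subspace of $(\mathbb C^n)^{\otimes n}$ of weight $(1,\dots,1)$. Permuting values and permuting positions are the two regular actions, and $\mathcal S$ places them on separate registers. The dimension bound is Lemma 5(a) for the uniform mixture of permutations.

For (c), apply $\mathcal G$ and then $\iota_\lambda$ with $r$ labels. Discard the record and rotate the labels by a Haar random unitary. In the decomposition (5), the result is
$$\bigoplus_\lambda\dim\mathcal P_\lambda\ \mathbf q_\lambda(\rho)\otimes\frac{1}{\dim\mathcal Q_\lambda^r}.$$
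This is the unique $\mathbb U(r)$-invariant state on the symmetric subspace with marginal $\rho^{\otimes n}$. It therefore equals the average over purifications.

For (d), prepare a Gaussian wavefunction $\gamma(W)$ on $\mathbb C^{d\times d}$. Apply $U^{\otimes n}$, where $U$ is the polar factor of $W$. The input $v\otimes p$ becomes
$$\sum_a\gamma(W)\,\langle a|\mathbf q_\lambda(U)|v\rangle\ |a\rangle\otimes p .$$
Left multiplication of $W$ acts on $\langle a|$ by the dual of $\mathbf q_\lambda$, with $v$ in the multiplicity space. It is implemented by the shears (12). Theorem 2 for this action replaces $\langle a|$ by the dual of the lowest weight vector $v_-$.

Measuring $W$ then gives $U$ with density $\dim\mathcal Q_\lambda\,|\langle v_-|\mathbf q_\lambda(U)|v\rangle|^2$. Reversing the columns of $U^\dagger$ gives the outcome of Keyl's measurement, whose elements are $\dim\mathcal Q_\lambda$ times the projectors onto rotated highest weight vectors. ∎

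## VIII. Discussion

On independent copies of a state, the Schur–Weyl decomposition can be computed with $\tilde O(n^{\kappa/2})$ gates. Strassen's algorithm already gives the exponent $1.41$. The bound of [22] gives any exponent above $9/8$, and $\omega=2$ would give any exponent above 1. We have not tried to control the logarithmic factors.

Some connection with matrix multiplication is unavoidable in Theorem 7. Apply $V^{\otimes n}$ and then $U^{\otimes n}$ to halves of $n=O(d^2)$ maximally entangled pairs, pass to oscillators, and heterodyne. The normalized outcome is that of the optimal pure state measurement [24]. It gives $UV$, up to a phase, with small constant relative Frobenius error and at an extra cost of $\tilde O(d^2)$. An exponent below $\omega$ in Theorem 7 would thus yield a quantum algorithm with that exponent for this approximate product.

Two questions remain. Our bound deteriorates on entangled inputs whose diagrams have many more than $\sqrt n$ rows. Can $\tilde O(n^{\kappa/2})$ gates handle all diagrams? Also, can the encoding (1) be converted to Gelfand–Tsetlin and Young tableau labels at the same cost? This would matter for tasks such as compression, where the size of the output registers is the objective.

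## Appendix A: Wavefunctions on a grid

Store each of $D$ real coordinates on $M$ points with spacing $\sqrt{2\pi/M}$, and identify grid states with step functions. Let $\mathsf E$ be the orthogonal projection onto these functions. A vector-valued $f$ with $\|f\|\le1$ is *$L$-regular*, for $L\ge D$, if $\|x_jf\|\le L$ and $\|\partial_jf\|\le L$ for all $j$.

Call an error *negligible* if it is at most $L^{O(1)}M^{-c}$ for an absolute constant $c>0$. The Poincaré and Markov inequalities show that $\|f-\mathsf Ef\|$ is negligible. A circuit $\mathsf C$ *reproduces* an operator $\mathsf O$ on $f$ if $\|\mathsf{CE}f-\mathsf{EO}f\|$ is negligible. These errors add under composition. They grow by at most $2\delta$ if $f$ is only $\delta$-close to a regular function.

**Lemma 11.** *The following are reproduced on $L$-regular functions by quantum Fourier transforms and gates controlled by the grid point.*

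*(a) The Fourier transform in any set of coordinates.*

*(b) Multiplication by a unitary-valued $u$ with $\|\nabla u(x)\|\le L(1+|x|)^2$ within distance $1/L$ of the support.*

*(c) A shear $x\mapsto x+Gy$ with $\|G\|\le L$.*

*(d) A change of variables $x\mapsto G(y)x$, where $G(y)$ is real positive definite, and $\|G^{\pm1}\|,\|\nabla G\|\le L$ for all $y$ within $1/L$ of those occurring in the support.*

*Proof.* For (a), treat one coordinate at a time. The part of $f$ above Hermite level $E$ has norm $O(L/\sqrt E)$. By Poisson summation, periodized and sampled Hermite functions are exact eigenvectors of the centered discrete Fourier transform, with the same eigenvalues as in the continuum. Below level $E$ they differ from the cell averages by $E^{O(1)}M^{-1/2}$. Take $E$ to be a small power of $M$. Only regularity in the transformed coordinates was used.

For (b), let $\bar u$ be the step function taking the value of $u$ at the center of each cell. It commutes with $\mathsf E$, so the error is at most $\|(u-\bar u)f\|$. Splitting at $|x|=M^{1/6}$ shows that this is negligible. Only the bounds on $\|x_jf\|$ were used.

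A shear is a bilinear phase conjugated by a Fourier transform, which proves (c).

For (d), let $\mathsf F$ be the Fourier transform in $x$, and let $\mathsf C_G$ multiply by $e^{ix^TGx/2}$. On phase space, $\mathsf F\mathsf C_G$ maps $(x,p)$ to $(p+Gx,-x)$. It follows that
$$\mathsf F^{-1}\mathsf C_G\,\mathsf F\,\mathsf C_{G^{-1}}\mathsf F\,\mathsf C_G$$
maps $(x,p)$ to $(Gx,G^{-1}p)$. It is the required change of variables up to a Fresnel phase, which is the same for all positive definite $G$. Each factor increases the regularity bound in $x$ only polynomially and preserves the distribution of $y$. Parts (a) and (b) apply. ∎

We now check the hypotheses, with $L=(N/\delta)^{O(1)}$. The states in Lemma 9 and in heterodyne detection arise from Gaussians times polynomials of degree $O(N)$ by shears and Fourier transforms, so they are regular. Gaussians are prepared from the zeroth Hermite function by dilation and translation.

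For $\eta$ in Lemma 1 we use a narrow isotropic Gaussian centered at the identity, with its tails cut off in the analysis. In Corollary 10(d), we multiply $\gamma$ by a Lipschitz cutoff of the smallest singular value of $W$. This commutes with left multiplication and makes all the states there regular.

It remains to treat $\Psi=\hat f_\mu v$ and the map $\Theta$ in Lemma 1. We have $\|\Psi(P)\|^2\propto\det(1+P^2)^{-m}$, which is Haar measure in Cayley coordinates. Large $P$ corresponds to an eigenvalue of $U(P)$ near $-1$, so $\Pr[\|P\|>t]=O(m/t)$. Moreover, $\|\nabla\Psi(P)\|\le N^{O(1)}\|\Psi(P)\|$, since $\|(1-iP)^{-1}\|\le1$. After a cutoff, $\Psi$ is therefore $\delta$-close to a regular function, and so is its Fourier transform $f_\mu v$. The rotation $\pi(U(P))$ satisfies (b).

The set $\{0\le\lambda_{\min}(Y)\le\sigma\}$ meets every line parallel to the identity in a segment of length $\sigma\sqrt m$. On each such line, use the inequality $\sup|g|^2\le2\|g\|\|g'\|$. It shows that $f_\mu v$ has mass $O(\delta^2+\sigma L^{O(1)})$ on this set.

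We may therefore cut off $F_\mu v$, with error $O(\delta)$, to a regular function supported where $\|(WW^\dagger)^{\pm1}\|\le(N/\delta)^{O(1)}$. Both steps of $\Theta$ then satisfy (d), and the state between them is regular by the chain rule. The inverse circuit reproduces $\Theta^{-1}$ on the resulting state. Any $M\ge(N/\delta)^{C}$, for a large constant $C$, makes all these errors $O(\delta)$.

## Appendix B: Matrix computations

Products of $m\times m$ matrices with $\tilde O(1)$-bit entries have reversible circuits of size $\tilde O(m^\kappa)$ and depth $\tilde O(1)$. Every other matrix computation above uses $\tilde O(1)$ such products.

Suppose $Y$ has spectrum in $[2^{-t},2^t]$, with $t=\tilde O(1)$. Starting from $X=2^{-t}\cdot1$, the iteration
$$X\leftarrow X(3-YX^2)/2$$
gives $Y^{-1/2}$ to $t$ bits in $O(t)$ steps, as one checks on each eigenvalue. Each step magnifies rounding errors by at most $2^{O(t)}$, so $O(t^2)$ working bits suffice. This yields inverses, square roots, polar factors, and the sign of a Hermitian matrix. A Haar random unitary is the polar factor of a Gaussian matrix.

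The twist in Lemma 3 requires $\det U(P)=\exp(2i\operatorname{tr}\arctan P)$. Apply the identity $\arctan x=2\arctan\big(x/(1+\sqrt{1+x^2})\big)$ twice. The argument then has norm below $1/2$, and the Taylor series converges geometrically.

Finally, the random choice of $u$ in Lemma 3 keeps $u\tau^k$ at distance at least $\delta\tau^k/m$ from the spectrum of $gg^\dagger$, except with probability $2\delta$. The sign function therefore gives the projector $Q$ onto $\mathcal W$, and $w=\operatorname{tr}Q$. Let $Q_0$ project onto $\mathbb C^w$, and let $\Gamma$ be a fresh Gaussian matrix. The matrix
$$Q_0\Gamma Q+(1-Q_0)\Gamma(1-Q)$$
consists of two square Gaussian blocks, so its condition number is $(m/\delta)^{O(1)}$ except with probability $\delta$. Its polar factor maps $\mathcal W$ to $\mathbb C^w$.
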